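\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\err}{\varepsilon}
\newcommand{\Lift}{\mathsf{Lift}}
\newcommand{\wit}{\mathsf{W}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Computational Limits of Robust Matrix Recovery:\\ Dense Outliers, Smoothness, and Lattice Hardness}
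\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many measurements an efficient algorithm needs to recover a $d\times d$ positive semidefinite matrix of rank $r$ when almost all measurements are corrupted. Each Gaussian measurement is clean with probability $\alpha$ and otherwise carries an independent outlier. Exhaustive search succeeds with about $dr/\alpha$ measurements, whereas the guarantees for the $\ell_1$-loss scale with $\alpha^{-2}$. We show that the threshold for efficient recovery is governed by the \textit{smoothness of the outlier density}. For $\beta$-H\"older densities with $0\le\beta\le1/2$, it equals $dr\,\alpha^{-2/(1+\beta)}$ up to polylogarithmic factors, at every rank. The upper bound is attained by a first-order method that does not know the rank. The lower bound holds for all efficient algorithms that read the measurements to polylogarithmically many bits, assuming sub-exponential hardness of Learning With Errors. Thus the exponent of the $\ell_1$-loss is optimal for rough outliers and suboptimal for smooth ones. For robust matrix completion and robust PCA above polylogarithmic rank, we obtain a lower bound that matches the known guarantee for convex programming, and a lower bound of $dr\,\alpha^{-4/3}$ for exactly Gaussian outliers. Our main tool is a simulator that produces one set of Gaussian measurements which is simultaneously valid for exponentially many low-rank positive semidefinite matrices.
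\end{abstract}

\section{Introduction}
In \textit{robust matrix recovery}, a positive semidefinite (PSD) matrix $X^\star\in\R^{d\times d}$ of rank at most $r$ is observed through
\begin{equation}\label{eq:model}
y_i=\inner{A_i}{X^\star}+s_i,\qquad s_i\sim\alpha\,\delta_0+(1-\alpha)f,\qquad i=1,\dots,m.
\end{equation}
The matrices $A_i$ have i.i.d.\ standard Gaussian entries. The noise values are independent of each other and of the $A_i$. A measurement is clean with probability $\alpha$. With the remaining probability $p=1-\alpha$, it is shifted by an outlier with density $f$.

Ma and Fattahi~\cite{MF} showed that this problem is tractable for every $p<1$. The sub-gradient method on the factorized $\ell_1$-loss finds $X^\star$ from $\tilde\cO(\kappa^4dr^2/\alpha^2)$ measurements, where $\kappa$ is the condition number, even when the rank is over-estimated. A parameter count suggests that $dr/\alpha$ measurements should be enough, since about $dr$ of them are then clean. The second factor of $1/\alpha$ could come from the analysis, from the $\ell_1$-loss, or from the computational difficulty of the problem. We determine how much of it is unavoidable.

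\subsection{Power of Smoothness}
The answer depends on the outlier density near the origin. Three properties, made precise later, explain why.\vspace{2mm}

\noindent{\bf Property 1: Coarse errors do not see the clean measurements.} Treating all the noise as dense noise of unit scale brings the error down to $h=\sqrt{dr/m}$. Further progress has to use the atom of the noise at zero.\vspace{2mm}

\noindent{\bf Property 2: A smooth density cannot hide the atom.} On a window of width $h$, a $\beta$-H\"older density differs from a constant by total mass $\cO(h^{1+\beta})$. If $h^{1+\beta}\ll\alpha$, the atom stands out, and a loss that ignores large residuals can follow it.\vspace{2mm}

\noindent{\bf Property 3: A rough density can.} If $h^{1+\beta}\gg\alpha$, the noise can be a mixture of distributions on grids of random spacing of order $h$. All the grids contain zero, and their other points average to a H\"older density. We show that exploiting these grids is as hard as a standard lattice problem.

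\subsection{Summary of Results}
Below, $\tilde\cO$ and $\tilde\Omega$ hide polylogarithmic factors. An algorithm is \textit{efficient} if it runs in time polynomial in $d/\alpha$ and reads each $y_i$ to polylogarithmically many bits. The lower bounds assume sub-exponential hardness of Learning With Errors (LWE).

\begin{theorem}[Recovery; Informal]
If $f$ is $\beta$-H\"older with $0\le\beta\le1/2$, then an efficient algorithm recovers $X^\star$ from $\tilde\cO(dr\,\alpha^{-2/(1+\beta)})$ measurements, whatever the condition number, and without knowing $r$.
\end{theorem}

\begin{theorem}[Hardness; Informal]
For every rank $r$ and every $0\le\beta\le1/2$, there is a symmetric $\beta$-H\"older density for which every efficient algorithm needs $\tilde\Omega(dr\,\alpha^{-2/(1+\beta)})$ measurements, even to output a matrix correlated with $X^\star$.
\end{theorem}

The two bounds match over a continuum of exponents, from $2$ down to $4/3$. The case $\beta=0$ shows that the factor $(1-p)^{-2}$ in~\cite{MF} is intrinsic to their noise model. The proof also links the two noise models of that paper: below the threshold, our outlier instances cannot be efficiently distinguished from instances with purely Gaussian noise.

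\begin{theorem}[Completion and Robust PCA; Informal]
Suppose that $m$ random entries of an incoherent matrix are observed with noise as in~\eqref{eq:model}, and that $r$ is at least polylogarithmic. Efficient recovery requires $m=\tilde\Omega(dr\,\alpha^{-2})$ for general symmetric outliers, and $m=\tilde\Omega(dr\,\alpha^{-4/3})$ for exactly Gaussian outliers.
\end{theorem}

Robust PCA is the case $m=d^2$. There the clean fraction must be $\tilde\Omega((r/d)^{1/2})$ and $\tilde\Omega((r/d)^{3/4})$, respectively.

\section{Related Work}
\paragraph{Robust Low-rank Recovery:}
The factorized $\ell_1$-loss was analyzed in~\cite{LZSV,Ding,MF}, and a sample size linear in $r$ for the factorized $\ell_2$-loss was obtained in~\cite{SZ}. For entrywise observations, Ganesh et al.~\cite{Ganesh} showed that convex programming corrects dense errors with random signs. Chen et al.~\cite[Theorem~2]{CJSC} proved exact recovery of $\mu_0$-incoherent matrices when $m\alpha^2\gtrsim\mu_0dr\log^6d$. Our first lower bound for completion matches this scaling. The earlier average-case lower bounds that we know for these matrix problems concern other parameters, namely joint incoherence~\cite{Chen} and corruption of the measurement matrices~\cite{LiSQ}.

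\paragraph{Regression with Oblivious Outliers:}
For an unconstrained vector in $\R^D$, convex losses succeed with about $D/\alpha^2$ samples~\cite{dNS}. Diakonikolas et al.~\cite{DGKLP} proved a statistical query (SQ) lower bound of $\tilde\Omega(\sqrt D/\alpha^2)$ using noise supported on one grid. Our hard noise starts from their idea and randomizes the grid. Compton and Schramm~\cite{CS} give an algorithm and an SQ lower bound for planted regression, in which a subset of the labels is noiseless. Theirs is the closest work to the smooth end of our results. These lower bounds restrict the form of the algorithm and do not treat a PSD or rank constraint. We know of no earlier tight threshold for~\eqref{eq:model}, or for H\"older classes of outliers.

\paragraph{Lattice-based Hardness:}
LWE is due to Regev~\cite{Regev} and is supported by reductions from worst-case lattice problems~\cite{Regev,PRS}. Versions with Gaussian samples were developed in~\cite{BRST,GVV}, and we borrow their use of Gaussians conditioned on a residue. Lemma~\ref{lem:lwe} is the weak-secret argument of Goldwasser et al.~\cite{GKPV}. Simulating noisy measurements from a noisy copy of the secret is an idea of Brakerski and D\"ottling~\cite{BD}. Section~\ref{sec:failure} explains why it is not sufficient here.

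\section*{Notations}
We write $\bH$ for the symmetric $d\times d$ matrices with the trace inner product, and $\norm\cdot$, $\norm\cdot_F$ for the operator and Frobenius norms. The antisymmetric part of $A_i$ is independent of everything else and can be discarded or resampled. We therefore treat $A_i$ as a standard Gaussian vector in $\bH$. We set $A=(A_i)_{i\le m}$ and $\cA(X)=(\inner{A_i}{X})_{i\le m}$. For $M\in\bH$, the operator $M^{\otimes2}$ maps $X$ to $\inner MXM$, and $M_+$ is the projection of $M$ onto the PSD cone. We write $\bT=\R/\Z$, and $\phi$ for the density of $\cN(0,2)$. Distances between laws are in total variation. The constants $c,C$ may change from line to line.

\section{Our Overarching Framework}
\subsection{Noise Classes and Model of Computation}
\begin{definition}[H\"older outliers]
For $K\ge1$, the class $\cP(\beta,K)$ consists of the densities $f$ with $f\le K$ on $\R$, $f\ge1/K$ on $[-1,1]$, and $|f(x)-f(x')|\le K|x-x'|^\beta$ for all $x\neq x'$.
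\end{definition}
For $\beta=0$, the last condition is vacuous. Any Gaussian, Laplace or Cauchy density belongs to $\cP(1/2,K)$ for some $K$.

An algorithm has \textit{precision $b$} if it receives each $y_i$ rounded to a multiple of $2^{-b}$. It may read the $A_i$ to as many digits as its running time allows. Our upper and lower bounds both use this model. In the lower bounds, algorithms are randomized Boolean circuits, and they may depend on $f$ and on the law of $X^\star$.

\begin{assumption}[Sub-exponential LWE]\label{ass:lwe}
There is $\epsilon_0\in(0,1]$ such that the following holds for all large $n$, all primes $q\le2^{n^{\epsilon_0}}$ and all $m\le2^{n^{\epsilon_0}}$. Let $B\in\Z_q^{m\times n}$ and $u\in\Z_q^n$ be uniform, and let $e$ have i.i.d.\ $\cN(0,n)$ entries rounded to integers. Then no circuit of size $2^{n^{\epsilon_0}}$ distinguishes $(B,Bu+e)$ from uniform with advantage more than $2^{-n^{\epsilon_0}}$.
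\end{assumption}

\subsection{Failure of Existing Techniques}\label{sec:failure}
The $\ell_1$-loss does not benefit from smoothness. Let $Q$ be the projection of $\sum_{s_i\ne0}\mathrm{sign}(s_i)A_i$ onto the tangent space of the rank-$r$ matrices at $X^\star$. Moving from $X^\star$ in the direction $Q/\norm Q_F$ decreases the loss on the outliers at rate $\norm Q_F\asymp\sqrt{mdr}$. It increases the loss on the clean measurements at a rate whose mean is at most $\alpha m$. So $X^\star$ is typically not even a local minimizer when $m\ll dr/\alpha^2$.

On the hardness side, a reduction must generate noisy measurements of a matrix that it does not know. If it knows a noisy copy $X+\eta G$, with $G$ standard Gaussian, it can output $\cA(X+\eta G)$ and add noise of covariance $I-\eta^2\cA\cA^*$~\cite{BD}. This requires $\eta^2\lesssim1/(m+d^2)$, which is too restrictive in the main regime $m\ll d^2$. Nor can we embed a linear problem of dimension $dr$: a convex set of PSD matrices of rank at most $r$ has dimension at most $r(r+1)/2$.

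\subsection{One Data Set, Many Ground Truths}
The next proposition removes both obstacles. It constructs measurements with Gaussian noise together with a family of candidates $X_\sigma$, $\sigma\in\{\pm1\}^k$, any of which could be the ground truth. Moreover, the measurements of the candidates can be adjusted after the family is fixed.

\begin{proposition}[Simulator]\label{prop:sim}
Let $k$ be a sufficiently large integer, let $N=\binom k2$, and suppose that
\begin{equation}\label{eq:simcond}
d\ge k^5,\qquad 1\le r\le d/k^3,\qquad 0<\rho\le k^{-3},\qquad m\le\min\{2^{k/2},\,dr/(k^4\rho^2)\}.
\end{equation}
There are a law $\pi$ on PSD matrices of rank at most $r$ and Frobenius norm at most $16\rho$, and a random \emph{seed}, with the properties below. The seed consists of a vector $\mathbf c\in\R^m$, a linear map $\cR:\R^N\to\bH$, and elements $(A_i^\circ)_{i\le m}$, $F_0$, $(F_{jl})_{j<l\le k}$, $(M_{jl})_{j,l\le k}$ of $\bH$. Put
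\[
X_\sigma=F_0+\sum_{j<l}\sigma_j\sigma_lF_{jl},\qquad A_i=A_i^\circ+\cR\xi_i,\qquad \wit(\widehat X)=\max_{j,l}|\inner{\widehat X}{M_{jl}}|,
\]
where the $\xi_i\sim\cN(0,I_N)$ are i.i.d.\ and independent of the seed.
\begin{itemize}
\item[(i)] With probability $1-\cO(1/k)$, a sample from $\pi$ has $r$ eigenvalues in $[\rho/(2\sqrt r),3\rho/\sqrt r]$.
\item[(ii)] For every $\sigma$, the law of $(X_\sigma,A,\mathbf c-\cA(X_\sigma))$ is within $\cO(1/k)$ of $\pi\otimes\cN(0,I_\bH)^{\otimes m}\otimes\cN(0,I_m)$.
\item[(iii)] With probability $1-\cO(1/k)$, we have $\inner{\cR\xi}{F_{jl}}=\gamma\xi_{jl}$ for all $\xi$ and $j<l$, where $\gamma=\rho/(6k)$.
\item[(iv)] If $\norm{\widehat X}_F\le1$, then $|\inner{\widehat X}{X_\sigma}|\le\rho/k+k\wit(\widehat X)$ for every $\sigma$. If, in addition, $\widehat X$ is a function of $(A,\mathbf c)$ and independent randomness, then $\wit(\widehat X)\le\rho/k^2$ with probability $1-\cO(1/k)$.
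\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:sim}. In the reduction, $\sigma$ will be the secret of an LWE instance.

\section{Recovery above the Threshold}\label{sec:upper}
We first record what is possible without a limit on running time.

\begin{proposition}[Exhaustive search]\label{prop:it}
Let $\norm{X^\star}_F\le1$, $0<\err\le1/2$ and $2^{-b}\le\alpha\err/18$. If $m\ge C\alpha^{-1}dr\log(1/(\alpha\err))$, then an estimator of precision $b$ achieves $\norm{\widehat X-X^\star}_F\le\err$ with probability $1-2e^{-c\alpha m}$, for every outlier law.
\end{proposition}

Our efficient method starts with Huber's score and then switches to a redescending score of the kind introduced by Hampel~\cite{Hampel}. Let $\delta_*=(\alpha/(48K))^{1/(1+\beta)}$. For a radius $\delta\in(0,1]$, define an odd function $\psi$ and two numbers $\bar\varphi,\varrho$ by the following table, where $x\ge0$:
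\begin{equation}\label{eq:scores}
\begin{array}{c|c|c|c}
&\psi(x)&\bar\varphi&\varrho\\\hline
\delta>\delta_*&\min\{x,\delta\}&\alpha+2K\delta&1\\
\delta\le\delta_*&\max\{\min\{x,2\delta-x\},0\}&2\alpha&\alpha+6K\delta
\end{array}
\end{equation}

\paragraph{Algorithm.} Let $\delta_t=(1-1/(24K^2))^t$, and let $T$ be the first index with $\delta_T\le\err$. Split the data into batches $B_0,\dots,B_{T-1}$ of size $m_0=\lfloor m/T\rfloor$. Starting from $X_0=0$, and using~\eqref{eq:scores} with $\delta=\delta_t$, set
\begin{equation}\label{eq:alg}
Q_t=\frac1{m_0}\sum_{i\in B_t}\psi(y_i-\inner{A_i}{X_t})A_i,\qquad X_{t+1}=\Big(X_t+\frac{Q_t-\tau_tI}{\bar\varphi}\Big)_+.
\end{equation}
Here the $y_i$ are the rounded measurements, and $\tau_t=C_0\delta_t\sqrt{\varrho d/m_0}+2^{1-b}$ for a large universal constant $C_0$.

The next lemma plays the role of Sign-RIP in~\cite{MF}, with $\varphi$ as the scaling function. Smoothness is used only to bound $\varphi$.

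\begin{lemma}[Direction preservation]\label{lem:score}
Condition on $X_t$, and suppose that $\Delta=X^\star-X_t$ satisfies $\norm\Delta_F\le\delta_t$. Suppose also that $\alpha\le1/2$, $f\in\cP(\beta,K)$, $2^{-b}\le\delta_t$ and $m_0\varrho\ge d$. Then there is $\varphi\in[\bar\varphi/(12K^2),\bar\varphi]$ such that $\norm{Q_t-\varphi\Delta}\le\tau_t$ with probability $1-Ce^{-cd}$.
\end{lemma}

\begin{theorem}[Recovery]\label{thm:upper}
Let $0\le\beta\le1/2$, $f\in\cP(\beta,K)$, $0<\alpha,\err\le1/2$ and $\norm{X^\star}_F\le1$. There is a constant $C_K$ such that, if
\[
m\ge C_K\,dr\,\alpha^{-2/(1+\beta)}\log(1/\err)\qquad\text{and}\qquad2^b\ge C_K\sqrt d/(\alpha\err),
\]
then $\norm{X_T-X^\star}_F\le\err$ with probability at least $1-C_K\log(1/\err)e^{-cd}$.
\end{theorem}
The theorem is proved in Appendix~\ref{app:upper}. Proposition~\ref{prop:it} and Lemma~\ref{lem:score} are proved in Appendix~\ref{app:omitted}.

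\section{Hardness below the Threshold}
\subsection{The Hard Outlier Density}
For $t\ge1$ and $z\in\bT$, let $\Lift_t(z)$ be the law on $\{u\in\R:tu\equiv z\bmod1\}$ with weights proportional to the standard Gaussian density $\phi_1(u)$. By Poisson summation, each point has mass
\begin{equation}\label{eq:lift}
t^{-1}\phi_1(u)\big(1+\cO(e^{-t^2})\big).
\end{equation}
This has two consequences.
\begin{itemize}
\item[(L1)] If $z$ is uniform, then a sample from $\Lift_t(z)$ is within $\cO(e^{-t^2})$ of $\cN(0,1)$.
\item[(L2)] Samples from $\Lift_t(z)$ and $\Lift_t(z+\zeta)$ can be coupled to differ by at most $|\zeta|$, except with probability $\cO(|\zeta|+e^{-t^2})$.
\end{itemize}
Fix a continuously differentiable density $\vartheta$ supported on $[1/2,1]$, with mean $\bar t$. For small $\alpha$, define $h$ and $\mu$ by
\begin{equation}\label{eq:h}
\mu=h^\beta/2,\qquad\alpha=\mu h\,\bar t\,\phi(0).
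\end{equation}
Then $h\asymp\alpha^{1/(1+\beta)}$ and $h\ge\alpha$. A \textit{random spacing} is $h'=ht$ with $t\sim\vartheta$.

\begin{lemma}[Random grids]\label{lem:noise}
Let $e\sim\cN(0,1)$. With probability $1-\mu$, let $u\sim\cN(0,1)$ be independent of $e$. With probability $\mu$, draw a random spacing $h'$ and let $u\sim\Lift_{1/h'}(-e/h')$. Then the law of $e+u$ is within $\cO(e^{-1/h^2})$ of $\alpha\delta_0+(1-\alpha)f_{\alpha,\beta}$, where $f_{\alpha,\beta}$ is a symmetric density in $\cP(\beta,K)$ and $K$ is universal. Moreover,
\[
\sup_x\Big|\frac{f_{\alpha,1/2}(x)}{\phi(x)}-1\Big|=\cO(\alpha^{1/3}),\qquad\chi^2(f_{\alpha,1/2}\,\|\,\phi)=\cO(\alpha^{4/3}).
\]
\end{lemma}

\subsection{Gaussian Measurements}
The candidates $X_\sigma$ are quadratic in $\sigma$, so we need LWE with a quadratic secret.

\begin{lemma}[Quadratic secrets]\label{lem:lwe}
Suppose that Assumption~\ref{ass:lwe} holds, and fix a constant $C_1$. For every large integer $L$, there is an integer $k$ with $L^2\le k\le L^C$ such that the following holds for $m\le2^{4L}$. There are random variables $\sigma\in\{\pm1\}^k$ and $(a_i,z_i)\in\bT^N\times\bT$, $i\le m$, for which
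\begin{itemize}
\item the $a_i$ are i.i.d.\ uniform and independent of $\sigma$;
\item each $z_i$ is within $2^{1-7L}$ of $z_i^\star=\sum_{j<l}a_{i,jl}\sigma_j\sigma_l$ in $\bT$;
\item no circuit of size $2^{C_1L}$ distinguishes $(a_i,z_i)_{i\le m}$ from uniform with advantage more than $1/k$.
\end{itemize}
\end{lemma}
Lemmas~\ref{lem:noise} and~\ref{lem:lwe} are proved in Appendix~\ref{app:omitted}. We can now state the main lower bound.

\begin{theorem}[Hardness]\label{thm:lower}
Under Assumption~\ref{ass:lwe}, there is a constant $C$ such that the following holds for every large integer $L$. Let $d$ and $1/\alpha$ lie in $[L^C,2^L]$, and let $1\le r\le d$, $0\le\beta\le1/2$, $f=f_{\alpha,\beta}$ and
\[
m\le L^{-C}\,dr\,\alpha^{-2/(1+\beta)}.
\]
There are a number $\rho\ge4\alpha$ and a law $\pi$ on PSD matrices of rank at most $r$ and Frobenius norm at most $1$, such that the following statements hold for $X^\star\sim\pi$ and every circuit of size $2^L$ and precision $b\le L$.
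\begin{itemize}
\item[(a)] With probability at least $1-1/L$, the matrix $X^\star$ has condition number at most $6$, its Frobenius norm lies in $[\rho/2,3\rho]$, and the output $\widehat X$ satisfies
\[
|\inner{\widehat X}{X^\star}|\le L^{-1}\norm{\widehat X}_F\norm{X^\star}_F.
\]
\item[(b)] The circuit has advantage at most $1/L$ in distinguishing~\eqref{eq:model} from the same model with $s_i\sim\cN(0,2)$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Taking $L$ polylogarithmic in $d/\alpha$ covers all efficient algorithms. Part (a) rules out even the accuracy $\err=\alpha$, which Theorem~\ref{thm:upper} reaches with polylogarithmically more measurements. By Proposition~\ref{prop:it}, the obstruction is computational.

\subsection{Entrywise Measurements}
In \textit{robust matrix completion}, each entry of $X^\star\in\R^{d\times d}$ is observed independently with probability $m/d^2\le1$, with independent noise as in~\eqref{eq:model}. Following~\cite{CJSC}, we do not require symmetry here. A matrix of rank $r_0$ with compact singular value decomposition $U\Sigma V^\top$ is \textit{$\mu_0$-incoherent} if the rows of $U$ and $V$ have squared norm at most $\mu_0r_0/d$, and the entries of $UV^\top$ are at most $\sqrt{\mu_0r_0}/d$ in absolute value.

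\begin{theorem}[Hardness of Completion and Robust PCA]\label{thm:mc}
Under Assumption~\ref{ass:lwe}, there is a constant $C$ such that the following holds for every large integer $L$. Let $L^C\le r\le d/200$, $d\le2^L$ and $L^C\le1/\alpha\le2^L$. Suppose that either
\[
\text{(a)}\ \ f=f_{\alpha,0}\ \text{ and }\ m\le L^{-C}dr\,\alpha^{-2},\qquad\text{or}\qquad\text{(b)}\ \ f=\phi\ \text{ and }\ m\le L^{-C}dr\,\alpha^{-4/3}.
\]
There is a random matrix $X^\star$ of rank at most $r$ such that no circuit of size $2^L$ and precision $b\le L$ achieves $\norm{\widehat X-X^\star}_F\le L^{-C}\norm{X^\star}_F$ with probability at least $1/2$. With probability $1-o(1)$, this matrix is $\cO(\log d)$-incoherent and has bounded condition number.
\end{theorem}
The proof is in Appendix~\ref{app:mc}. In case (b), the instance has no arithmetic structure: the nonzero entries of its factors are Gaussian, and so are its outliers.

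\section{Concluding Remarks}
We have identified the efficient sample complexity of robust matrix recovery, jointly in the dimension, the rank and the corruption probability, for H\"older exponents up to $1/2$. Two questions remain open.\vspace{2mm}

\noindent{\bf Smoother densities:} For smoother outliers in~\eqref{eq:model}, Theorem~\ref{thm:upper} still gives the exponent $4/3$, but we do not prove that it is necessary. For Gaussian outliers, Lemma~\ref{lem:noise} shows that it is necessary for algorithms that tolerate a relative error $\cO(\alpha^{1/3})$ in the density. For completion the situation is reversed: we prove the lower bound for exactly Gaussian outliers, but give no matching algorithm.\vspace{2mm}

\noindent{\bf Unbounded precision:} Our lower bounds lose a factor polynomial in $b$. They say nothing about algorithms that use $d$ or more digits of each measurement. Lattice reduction is known to help in related problems at such precision~\cite{SZB}.

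\appendix
\section{Proofs of the Main Theorems}
The appendices use the following standard facts.
\begin{itemize}
\item[(F1)] The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability $1-2e^{-t^2/2}$. In particular, a standard Gaussian $G\in\bH$ satisfies $\norm G\le3\sqrt d$, and hence $\norm G_F\le3d$, with probability $1-2e^{-d/2}$.
\item[(F2)] Under a density $e^{-V}$ on a convex set, with $V$ being $\frac12$-strongly convex, an $\ell$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(4\ell^2)}$~\cite{Ledoux}.
\item[(F3)] If $I/2\preceq\Sigma,\Sigma'\preceq2I$, the Kullback--Leibler divergence between $\cN(0,\Sigma)^{\otimes m}$ and $\cN(0,\Sigma')^{\otimes m}$ is at most $Cm\norm{\Sigma-\Sigma'}_F^2$. Their distance is at most $C\sqrt m\norm{\Sigma-\Sigma'}_F$.
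\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We show by induction that $\norm{X_t-X^\star}_F\le\delta_t$. This holds for $t=0$.

If $\delta_t>\delta_*$, then $\varrho/\bar\varphi^2\le\delta_*^{-2}$. If $\delta_t\le\delta_*$, then $\varrho/\bar\varphi^2\le C_K\delta_*/\alpha^2$. Since $\beta\le1/2$, we have $2-\frac1{1+\beta}\le\frac2{1+\beta}$, so both bounds are at most $C_K\alpha^{-2/(1+\beta)}$. Also $\alpha\le\bar\varphi\le3K\varrho$ and $T\le C_K\log(1/\err)$. The assumptions on $m$ and $b$ therefore give, for every $t<T$,
\begin{equation}\label{eq:tau}
m_0\varrho\ge d,\qquad2^{-b}\le\delta_t,\qquad6\sqrt r\,\tau\le\delta_t/(24K^2),\quad\text{where }\tau=\tau_t/\bar\varphi.
\end{equation}
On the event of Lemma~\ref{lem:score}, we can write
\[
X_{t+1}=\big(M-(1-\varphi/\bar\varphi)\Delta\big)_+,\qquad M=X^\star+E-\tau I,\qquad\norm E\le\tau.
\]
Since $M\preceq X^\star$, the matrix $M_+$ has rank at most $r$. Since $\norm{M-X^\star}\le2\tau$ and $M\succeq-2\tau I$, we have $\norm{M_+-X^\star}\le4\tau$. Hence $\norm{M_+-X^\star}_F\le6\sqrt r\,\tau$. Projection onto the PSD cone is nonexpansive, so~\eqref{eq:tau} yields
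\[
\norm{X_{t+1}-X^\star}_F\le\Big(1-\frac1{12K^2}\Big)\delta_t+6\sqrt r\,\tau\le\delta_{t+1}.
\]
A union bound over $t<T$ completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take $k$ from Lemma~\ref{lem:lwe}, with $C_1$ a large universal constant. Take $h,\mu$ from~\eqref{eq:h} and set $\rho=k^2h$. Replace $r$ by $\min\{r,\lfloor d/k^3\rfloor\}$, which reduces it by a factor of at most $2k^3$. If the constant in the theorem is large enough, then~\eqref{eq:simcond} holds, $m\le2^{4L}$, and $4\alpha\le\rho\le1/16$. Let $\pi$ be the law from Proposition~\ref{prop:sim}. The claims about the norm and condition number follow from its part (i).

\paragraph{The reduction.} Draw a seed and i.i.d.\ random spacings $h_i$, and mark each index independently with probability $\mu$. We may assume that part (iii) holds, at a cost of $\cO(1/k)$ in probability. Given a challenge $(a_i,z_i)_{i\le m}$, draw independently
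\[
\xi_{i,jl}\sim\Lift_{\gamma/h_i}\big(a_{i,jl}-\inner{A_i^\circ}{F_{jl}}/h_i\big),
\]
and set $A_i=A_i^\circ+\cR\xi_i$. By (iii),
\begin{equation}\label{eq:plant}
\inner{A_i}{F_{jl}}/h_i\equiv a_{i,jl}\pmod1.
\end{equation}
Set $y_i=\mathbf c_i+u_i$. Here $u_i\sim\cN(0,1)$ if $i$ is unmarked, and
\[
u_i\sim\Lift_{1/h_i}\big(z_i+(\inner{A_i}{F_0}-\mathbf c_i)/h_i\big)\qquad\text{if $i$ is marked.}
\]
Run the circuit on $A$ and the rounded $y$. Normalize its output $\widehat X$ to unit Frobenius norm if it is nonzero, and \textit{accept} if $\wit(\widehat X)>2\rho/k^2$.

For both types of challenge, the $a_i$ are uniform, and $\gamma/h_i\ge k/6$. By (L1), conditionally on the seed, the spacings, the marks and (when present) $\sigma$, the array $\xi$ is within $\cO(mNe^{-k^2/36})=\cO(1/k)$ of a standard Gaussian array. So Proposition~\ref{prop:sim} applies, up to this error, with spacings and marks independent of the variables in that proposition.

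\paragraph{Case 1: Uniform challenge.} By (L1), we may also replace $u$ by an independent standard Gaussian vector, at a cost of $\cO(1/k)$. Then $\widehat X$ is a function of $(A,\mathbf c)$ and independent randomness. By (iv), we accept with probability $\cO(1/k)$. By (ii), applied with any fixed $\sigma$, the pair $(A,y)$ is within $\cO(1/k)$ of the model with $X^\star\sim\pi$ and $\cN(0,2)$ noise.

\paragraph{Case 2: Challenge from Lemma~\ref{lem:lwe}.} First suppose that $z_i=z_i^\star$ exactly. Since the products $\sigma_j\sigma_l$ are integers, \eqref{eq:plant} gives
\[
z_i^\star+\inner{A_i}{F_0}/h_i\equiv\inner{A_i}{X_\sigma}/h_i\pmod1.
\]
Let $e_i=\mathbf c_i-\inner{A_i}{X_\sigma}$. Then $y_i=\inner{A_i}{X_\sigma}+e_i+u_i$, and $u_i\sim\Lift_{1/h_i}(-e_i/h_i)$ for marked $i$. By (ii) and Lemma~\ref{lem:noise}, the triple $(X_\sigma,A,y)$ is within $\cO(1/k)$ of the triple $(X^\star,A,y)$ in~\eqref{eq:model}.

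Now restore the errors in the $z_i$, which are at most $\zeta=2^{1-7L}$. By (L2), each $y_i$ moves by at most $\zeta$, except on an event of probability $\cO(m\zeta+me^{-1/h^2})$. In~\eqref{eq:model}, given $X^\star$ and $s_i$, the variable $y_i$ is Gaussian with variance $\norm{X^\star}_F^2$. If $\norm{X^\star}_F\ge\rho/2$, it lies within $\zeta$ of a rounding boundary with probability at most $C\zeta(2^b+1/\rho)$. Summing over $i$ gives $\cO(2^{-2L})$. Thus the rounded data are unchanged, except with probability $\cO(1/k)$.

Suppose that $\norm{X_\sigma}_F\ge\rho/2$ and that the normalized output satisfies $|\inner{\widehat X}{X_\sigma}|>(8/k)\norm{X_\sigma}_F$. Then (iv) gives $\wit(\widehat X)>3\rho/k^2$, and we accept. Hence, if the circuit achieves correlation above $8/k$ in~\eqref{eq:model} with probability $P$, we accept with probability at least $P-\cO(1/k)$.

\paragraph{Size of the reduction.} The seed, spacings and marks are independent of the challenge. By averaging, they can be hard-wired into the circuit. What remains is one-dimensional discrete Gaussian sampling, linear algebra, and one call to the given circuit. We perform these operations with $2^{\cO(L)}$ digits. The given circuit reads at most $2^L$ digits of each entry of $A_i$, and the law of $A$ is within $\cO(1/k)$ of the standard Gaussian law. So the numerical errors alter its input with probability $\cO(1/k)$. The comparison of $\wit$ with its threshold has margin $\rho/k^2$ in both cases. The total size is at most $2^{C_1L}$.

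Lemma~\ref{lem:lwe} now gives $P=\cO(1/k)$. Since $k\ge L^2$, part (a) follows. For part (b), use the same reduction and output the decision of the given circuit.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mc}}\label{app:mc}
Let $\beta=0$ in case (a), and $\beta=1/2$ in case (b). Let $C'$ be the constant of Theorem~\ref{thm:lower}, and let $L'$ be a large constant multiple of $L$. Apply that theorem with $L'$ in place of $L$, precision $L'$, rank one, dimension $d_0=\lceil(L')^{C'}\rceil$, and
\[
m_0=\lfloor\alpha^{-2/(1+\beta)}/L\rfloor
\]
measurements. We view the result as a regression problem in dimension $D=d_0^2$, with standard Gaussian design and an unknown vector $v_0$. No circuit of size $2^{L'}$ finds $v_0$ to within $\rho/4$ with probability more than $1/L'$, and $\norm{v_0}\le3\rho$ with probability at least $1-1/L'$.

\paragraph{The matrix.} Let $J=\lfloor r/D\rfloor$, and split the rows into $J$ groups of nearly equal size. Write $\ell(i)$ for the group of row $i$. Draw independent vectors $x_i\sim\cN(0,I_D)$ and $v_{\ell j}\sim\cN(0,L^2\rho^2I_D)$, and set
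\[
X^\star_{ij}=\inner{x_i}{v_{\ell(i)j}}.
\]
This is the product of a block-diagonal $d\times JD$ matrix and a Gaussian $JD\times d$ matrix. Each block has at least $100D$ rows, and $D\gg\log d$. By (F1), with probability $1-o(1)$, all blocks have singular values of order $\sqrt{d/J}$, all $\norm{x_i}$ are $\cO(\sqrt D)$, and the second factor has bounded condition number. So $X^\star$ has rank $JD$ and bounded condition number, and the rows of its left singular matrix have squared norm $\cO(JD/d)$. The law of $X^\star$ is invariant under right multiplication by orthogonal matrices. The other two incoherence conditions follow from concentration on the sphere, with $\mu_0=\cO(\log d)$.

\paragraph{The reduction.} Choose a pair $(\ell,j)$ uniformly, and draw the set of observed entries. The expected number of observed entries in group $\ell$ of column $j$ is at most $4Dm/(dr)\le m_0/L$. So there are at most $m_0$ of them, with probability at least $1-1/L$.

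Assign a different regression sample to each of these entries. Use its design vector as $x_i$. Use its response plus $\inner{x_i}{v_1}$ as the observation, where $v_1\sim\cN(0,L^2\rho^2I_D)$ is drawn by the reduction. This implicitly sets $v_{\ell j}=v_0+v_1$, whose law is within $\cO(1/L)$ of the law of $v_1$. Generate all other factors and observations from the model.

In case (b), the planted noise values have outlier density $f_{\alpha,1/2}$ rather than $\phi$. By Lemma~\ref{lem:noise}, their joint law is within $\cO(\sqrt{m_0\alpha^{4/3}})=o(1)$ of the required one. Rounding from $L'$ bits to $b$ bits gives the correct values with probability $1-o(1)$, by the boundary estimate in Appendix~\ref{app:lower}. Thus, up to distance $o(1)$, we have produced a correctly distributed instance that is independent of $(\ell,j)$.

Suppose that the completion circuit succeeds with probability at least $1/2$. By Markov's inequality, each of the following fails with probability at most $0.01+o(1)$:
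\begin{itemize}
\item $\norm{X^\star}_F\le10d\sqrt DL\rho$;
\item the error of $\widehat X$ on group $\ell$ of column $j$ has norm at most $10\norm{\widehat X-X^\star}_F/\sqrt{Jd}$.
\end{itemize}
The reduction knows the $\ell$-th block, whose singular values are of order $\sqrt{d/J}$. Least squares therefore recovers $v_{\ell j}$, and hence $v_0$, with error $\cO(L^{-C}\sqrt DL\rho)\le\rho/4$, provided that $C$ is large. This happens with probability at least $0.4$, and the reduction has size at most $2^{L'}$. This contradicts Theorem~\ref{thm:lower}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:sim}}\label{app:sim}
We first choose a prior whose posterior, given noisy hints, is Gaussian in the factor. We then generate the data from these hints, except for one covariance correction that depends on the truth only through its deviation from the posterior mean. Finally, we apply that correction for all candidates at once, and show that the surplus corrections are statistically invisible.

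\subsection{A Prior with a Gaussian Posterior}
Put $\theta=\rho/(d\sqrt r)$. For $0\le t\le k$, let $\omega_t=2^{-t}$ and $\lambda_t=\omega_t/(1000d)$, and let $\lambda=\sum_t\lambda_t\le1/(500d)$. Let $U\in\R^{d\times r}$ have density proportional to
\begin{equation}\label{eq:prior}
\exp\Big(-\tfrac12\norm U_F^2+\tfrac\lambda2\norm{UU^\top}_F^2\Big)\mathbf 1\{\norm U\le4\sqrt d\}.
\end{equation}
Let $\pi$ be the law of $X=\theta UU^\top$. Then $\norm X_F\le16\rho$.

On the support of~\eqref{eq:prior}, the Hessian of $\frac12\norm{UU^\top}_F^2$ is at most $6\norm U^2\le96d$, so (F2) applies. The gradient of $\norm X_F^2$ is $4\theta^2UU^\top U$, whose Frobenius norm is at most $256\rho^2/\sqrt{dr}$. Hence
\begin{equation}\label{eq:var}
\mathrm{Var}\big(\norm X_F^2\big)\le C\rho^4/(dr).
\end{equation}

With independent standard Gaussians $G_t\in\bH$, define the \textit{hints} and their partial sums by
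\[
W_t=\lambda_tUU^\top+\sqrt{\lambda_t}\,G_t,\qquad Y_t=W_0+\dots+W_t.
\]
As a function of $U$, the likelihood of the hints is proportional to $\exp(\inner{Y_k}{UU^\top}-\frac\lambda2\norm{UU^\top}_F^2)$. Its quartic term cancels the one in~\eqref{eq:prior}. The posterior density of $U$ is therefore proportional to
\[
\exp\big(-\tfrac12\mathrm{Tr}\,U^\top(I-2Y_k)U\big)\mathbf 1\{\norm U\le4\sqrt d\}.
\]
Let $\Pi$ be the Frobenius projection onto $\{Y\in\bH:\norm Y\le1/4\}$, and define
\[
S_t=(I-2\Pi(Y_t))^{-1},\qquad S=S_k,\qquad\bar M=\theta rS.
\]
Then $\frac23I\preceq S_t\preceq2I$ and $\norm{\bar M}_F\le2\rho\sqrt{r/d}\le\rho/k$.

By (F1), $\norm{Y_k}\le16\lambda d+3\sqrt{\lambda d}\le1/4$ with probability $1-2e^{-d/2}$. Also by (F1), a $d\times r$ matrix with i.i.d.\ $\cN(0,S)$ columns has all squared singular values in $[d/2,3d]$ with probability $1-2e^{-cd}$. Consequently,
\begin{equation}\label{eq:post}
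\text{up to distance $Ce^{-cd}$, the columns of $U$ are i.i.d.\ $\cN(0,S)$ given the hints.}
\end{equation}
This also proves (i).

\subsection{An Exact Construction of the Data}
\paragraph{Moving centers.} Let $D_1=\theta rS_0$ and $D_t=\theta r(S_{t-1}-S_{t-2})$ for $2\le t\le k$. Replace $D_t$ by zero whenever $\norm{D_t}_F>\rho\sqrt{\omega_t}$. Put $\Omega_t=\omega_0+\dots+\omega_t\in[1,2]$ and $\Omega=\Omega_k$. Define
\[
H_0=\bar H_0=0,\qquad\bar H_t=\bar H_{t-1}+D_t,\qquad H_t=\bar H_{t-1}+(\Omega_t/\omega_t)D_t.
\]
Each $H_t$ depends only on $W_0,\dots,W_{t-1}$. Since $\Omega_t\bar H_t=\Omega_{t-1}\bar H_{t-1}+\omega_tH_t$, expanding the squares gives
\[
\Omega_{t-1}(X-\bar H_{t-1})^{\otimes2}+\omega_t(X-H_t)^{\otimes2}=\Omega_t(X-\bar H_t)^{\otimes2}+\frac{\Omega_{t-1}\Omega_t}{\omega_t}D_t^{\otimes2}.
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:centers}
\sum_{t=0}^k\omega_t(X-H_t)^{\otimes2}=\Omega(X-\bar H_k)^{\otimes2}+\Gamma,\qquad\Gamma=\sum_{t=1}^k\frac{\Omega_{t-1}\Omega_t}{\omega_t}D_t^{\otimes2}.
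\end{equation}
We always have $\norm\Gamma\le4k\rho^2$ and $\norm{\bar H_k}_F\le3\rho$.

With probability $1-Cke^{-d/2}$, all $\norm{G_t}_F$ are at most $3d$, and hence $\norm{W_t}_F\le\sqrt{\omega_td}$. The resolvent identity gives $\norm{S_t-S_{t-1}}_F\le8\norm{W_t}_F$. On this event,
\[
\theta r\norm{S_t-S_{t-1}}_F\le8\rho\sqrt{\omega_tr/d}.
\]
Since $r/d\le k^{-3}$, no $D_t$ is replaced by zero. So $\bar H_k=\theta rS_{k-1}$, and
\begin{equation}\label{eq:close}
\norm{\bar H_k-\bar M}_F\le\rho\,2^{-k/2}.
\end{equation}

\paragraph{Rounds.} Let $\nu=1/(4k+4)$ and $\eta_t=\theta/\sqrt{\lambda_t}$, so that $\theta W_t/\lambda_t=X+\eta_tG_t$. In round $t=0,\dots,k$, draw an independent $v_t\sim\cN(0,\omega_tI_m)$ and set
\[
A_i^{(t)}=v_{t,i}\,(\theta W_t/\lambda_t-H_t)+E_{t,i}.
\]
Here $E_t\in\bH^m$ is a centered Gaussian with covariance $(\nu I_m-\eta_t^2v_tv_t^\top)\otimes I_\bH$, generated from fresh randomness.

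Call the round \textit{bad} if $\eta_t^2\norm{v_t}^2>\nu$. In that case, set instead $A_i^{(t)}=v_{t,i}(X-H_t)+\sqrt\nu\,G'_{t,i}$, with fresh standard Gaussians $G'_{t,i}$. We have $\E\,\eta_t^2\norm{v_t}^2=1000m\rho^2/(dr)\le1000k^{-4}$. By Markov's inequality, some round is bad with probability $\cO(k^{-2})$.

In either case, given $U$, $v_t$ and the earlier rounds, the array $(A_i^{(t)}-v_{t,i}(X-H_t))_i$ is centered Gaussian with covariance $\nu I$. Thus, given $U$ and the earlier rounds (including their hints), the $A_i^{(t)}$ are i.i.d.\ centered Gaussians with covariance $\nu I+\omega_t(X-H_t)^{\otimes2}$.

After the last round, let $\Sigma_0=\frac34I-\Gamma$, and set
\begin{equation}\label{eq:Xi}
A_i=\sum_{t=0}^kA_i^{(t)}+\Xi_i,\qquad\Xi_i\stackrel{\text{i.i.d.}}{\sim}\cN\big(0,\Sigma_0-\Omega(X-\bar H_k)^{\otimes2}\big).
\end{equation}
This covariance always lies between $I/2$ and $I$.

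\paragraph{The resulting law.} Condition on $U$. The array $(v_{0,i},A_i)_i$ is the sum of the increments $(v_0,A^{(0)})$, $(0,A^{(1)}),\dots,(0,A^{(k)})$, $(0,\Xi)$. Each increment is centered Gaussian given the past. By~\eqref{eq:centers}, their conditional covariances add up to a deterministic operator.

Such a sum is Gaussian with that total covariance. Indeed, let $P_t$ be the partial sums and $V_t$ the accumulated covariances. For each fixed $\Theta$, the process $\exp(\mathrm i\inner\Theta{P_t}+\frac12\inner\Theta{V_t\Theta})$ is a bounded martingale. Its terminal expectation is one, which identifies the characteristic function of the sum.

It follows that the pairs $(v_{0,i},A_i)$ are i.i.d.\ Gaussian, with $\mathrm{Var}(v_{0,i})=1$, $\mathrm{Cov}(A_i)=I$ and $\E[v_{0,i}A_i]=X$. So $v_0-\cA(X)$ is independent of $A$ and has covariance $(1-\norm X_F^2)I_m$. Define
\[
\mathbf c=v_0+\big(\E_\pi\norm X_F^2\big)^{1/2}g,
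\]
with a fresh $g\sim\cN(0,I_m)$. By~\eqref{eq:var} and (F3), the triple $(X,A,\mathbf c-\cA(X))$ is within $C\rho^2\sqrt{m/(dr)}=\cO(1/k)$ of the product law in (ii).

\subsection{Replacing the Truth by a Family}
Let the \textit{transcript} $\cT$ consist of the hints, the $v_t$, the randomness used for the $E_t$, and $g$. The law of $U$ given $\cT$ is its law given the hints. If no round is bad, then $\cT$ determines $\mathbf c$ and all the $A_i^{(t)}$. The only remaining use of $X$ is in~\eqref{eq:Xi}.

Given $\cT$, draw $Z_1,\dots,Z_k\in\R^{d\times r}$ with i.i.d.\ $\cN(0,S)$ columns, and define
\[
M_{jl}=\tfrac\theta2(Z_jZ_l^\top+Z_lZ_j^\top)-\mathbf 1\{j=l\}\bar M,\qquad\Lambda=\sum_{j,l}M_{jl}^{\otimes2},
\]
\[
F_0=\bar M+\frac1k\sum_jM_{jj},\qquad F_{jl}=\frac2kM_{jl}.
\]
With $U_\sigma=k^{-1/2}\sum_j\sigma_jZ_j$, we then have
\begin{equation}\label{eq:Xsigma}
X_\sigma=\theta U_\sigma U_\sigma^\top=\bar M+\frac1k\sum_{j,l}\sigma_j\sigma_lM_{jl}.
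\end{equation}
The simulator discards $U$ and forms $A_i$ as in~\eqref{eq:Xi}, but with
\begin{equation}\label{eq:Xisim}
\Xi_i\stackrel{\text{i.i.d.}}{\sim}\cN(0,\Sigma_0-\Omega\Lambda).
\end{equation}
Let $\cE$ be the event that all $\norm{Z_j}\le4\sqrt d$. It has probability $1-Cke^{-cd}$. On $\cE$, we have $\norm{M_{jl}}_F\le18\rho$, so the covariance in~\eqref{eq:Xisim} lies between $I/2$ and $I$. If a round is bad, or if this covariance is not at least $I/2$, the simulator outputs arbitrary measurement matrices. This happens with probability $\cO(1/k)$.

\begin{lemma}\label{lem:tail}
Fix $j,l$ and $M\in\bH$. Conditionally on $\cT$, on $\cE$, and on all $Z_{j'}$ with $j'\ne l$,
\[
\bP\big(|\inner{M_{jl}}M|>t\norm M_F\big)\le C\exp(-c\,dr\,t^2/\rho^2)\qquad\text{for all }t\ge0.
\]
\end{lemma}
\begin{proof}
Let $\norm M_F=1$. The conditional law of $Z_l$ satisfies the hypothesis of (F2). On its support, $\inner{M_{jl}}M$ is Lipschitz in $Z_l$ with constant $8\theta\sqrt d=8\rho/\sqrt{dr}$. It remains to bound the mean. If $j\ne l$, the mean is zero by symmetry. If $j=l$, then before conditioning on $\cE$ the mean is zero and the variance is at most $8\theta^2r\le8\rho^2/(dr)$. Since $\bP(\cE\mid\cT)\ge1/2$, the conditional mean is at most $4\rho/\sqrt{dr}$ in absolute value.
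\end{proof}

\begin{lemma}[Surplus corrections are invisible]\label{lem:decoy}
Fix $\cT$, and fix $Z_1$ with $\norm{Z_1}\le4\sqrt d$. The law of $(\Xi_i)_{i\le m}$ in~\eqref{eq:Xisim}, averaged over $Z_2,\dots,Z_k$, is within $\cO(1/k)$ of $\cN(0,\Sigma_0-\Omega M_{11}^{\otimes2})^{\otimes m}$.
\end{lemma}
\begin{proof}
We may condition on $\cE$. Put $R=2\Omega\sum_{(j,l)\ne(1,1)}M_{jl}^{\otimes2}$, so that $0\preceq R\preceq I/2$. The two laws arise from $\E\,\cN(0,(I-R)/2)^{\otimes m}$ and $\cN(0,I/2)^{\otimes m}$ by adding the same independent Gaussian noise, with covariance $\Sigma_0-\Omega M_{11}^{\otimes2}-I/2\succeq0$. It suffices to compare the latter two laws.

Let $R'$ be an independent copy of $R$. A Gaussian integral shows that their $\chi^2$-divergence satisfies
\[
1+\chi^2=\E\det(I-RR')^{-m/2}\le\E\exp\big(m\,\mathrm{Tr}(RR')\big).
\]
The inequality holds because the eigenvalues of $RR'$ lie in $[0,1/4]$. Now $\mathrm{Tr}(RR')\le16\sum\inner{M_{jl}}{M'_{j'l'}}^2$, where the sum has at most $k^4$ terms and neither pair equals $(1,1)$. By convexity,
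\[
1+\chi^2\le\max\,\E\exp\big(16mk^4\inner{M_{jl}}{M'_{j'l'}}^2\big).
\]
Since $M_{jl}=M_{lj}$, we may assume that $l\ne1$. By Lemma~\ref{lem:tail}, the inner product is sub-Gaussian with variance proxy $C\rho^4/(dr)$. By~\eqref{eq:simcond}, $mk^4\rho^4/(dr)\le\rho^2$. Hence $\chi^2\le C\rho^2$, and the distance is $\cO(\rho)$.
\end{proof}

\subsection{Verifying the Remaining Properties}
\paragraph{Property (ii).} Fix $\sigma$, and choose an orthogonal $k\times k$ matrix $O$ with first row $\sigma^\top/\sqrt k$. The change of variables $Z_j\mapsto\sum_lO_{jl}Z_l$ preserves the law of $Z$. It acts on the array $(M_{jl})$ by the orthogonal map $O\otimes O$, so it leaves $\Lambda$ unchanged. We may therefore assume that $U_\sigma=Z_1$ and $X_\sigma-\bar M=M_{11}$.

We now pass from the simulator to the exact construction in three steps, keeping track of the joint law of the signal, $\cT$ and $\Xi$.
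\begin{enumerate}
\item By Lemma~\ref{lem:decoy}, replace $\Lambda$ in~\eqref{eq:Xisim} by $(X_\sigma-\bar M)^{\otimes2}$.
\item By~\eqref{eq:post}, replace $Z_1$ by $U$.
\item By~\eqref{eq:close} and (F3), replace $\bar M$ by $\bar H_k$. This costs $C\sqrt m\,2^{-k/2}+Cke^{-d/2}$.
\end{enumerate}
Each step changes the law by $\cO(1/k)$. We have shown that the exact construction satisfies (ii), so the simulator does too.

\paragraph{Property (iii).} For $j<l$,
\[
\norm{M_{jl}}_F^2\ge\tfrac{\theta^2}2\big(\norm{Z_jZ_l^\top}_F^2-\norm{Z_j^\top Z_l}_F^2\big).
\]
By (F1), the first term in the parentheses is at least $rd^2/4$ for all pairs, with probability $1-Cke^{-cd}$. The second has mean at most $4dr^2$, so it exceeds $rd^2/8$ with probability at most $32/k^3$. Hence all $\norm{M_{jl}}_F^2$ are at least $\rho^2/16$ with probability $1-\cO(1/k)$.

For two distinct pairs $j<l$ and $j'<l'$, some index of the first does not occur in the second. Lemma~\ref{lem:tail} then gives $\E[\inner{M_{jl}}{M_{j'l'}}^2\mid\cE]\le C\rho^4/(dr)$. So the off-diagonal part of the Gram matrix of $(M_{jl})_{j<l}$ has Frobenius norm at most $\rho^2/32$, except with probability $\cO(k^4/d)=\cO(1/k)$.

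On these events, the Gram matrix of $(F_{jl})$ is at least $\rho^2/(8k^2)$ times the identity. Let $\cR$ be $\gamma$ times the pseudo-inverse of the map $M\mapsto(\inner M{F_{jl}})_{j<l}$. Then (iii) holds and $\norm\cR\le1/2$. Outside these events, let $\cR=0$. Finally, set
\[
A_i^\circ=\sum_tA_i^{(t)}+\Xi_i^\circ,\qquad\Xi_i^\circ\stackrel{\text{i.i.d.}}{\sim}\cN(0,\Sigma_0-\Omega\Lambda-\cR\cR^*).
\]
Adding $\cR\xi_i$ restores the law~\eqref{eq:Xisim}. This completes the definition of the seed.

\paragraph{Property (iv).} The deterministic inequality follows from~\eqref{eq:Xsigma} and $\norm{\bar M}_F\le\rho/k$.

For the second claim, condition on $\cE$ and on a transcript with no bad round. Let $P$ be the joint law of $Z$, $\Xi$ and the estimator's own randomness. Let $Q$ be the same law, except that $\Xi\sim\cN(0,\Sigma_0)^{\otimes m}$ is independent of $Z$. By (F3),
\[
\mathrm{KL}(P\|Q)\le Cm\,\E\norm\Lambda_F^2\le Cmk^4\rho^4\le C\,dr\,\rho^2.
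\]
Let $B$ be the event that $\wit(\widehat X)>\rho/k^2$. Under $Q$, the estimate is independent of $Z$. Lemma~\ref{lem:tail}, applied to the symmetric part of $\widehat X$, gives $Q(B)\le Ck^2\exp(-c\,dr/k^4)$. Since $dr/k^4\ge k$, we get $\log(1/Q(B))\ge c\,dr/k^4$. The data-processing inequality for the indicator of $B$ yields
\[
P(B)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(B))}\le C\Big(k^4\rho^2+\frac{k^4}{dr}\Big)=\cO(1/k).
\]
This completes the proof of Proposition~\ref{prop:sim}.\hfill$\square$

\section{Omitted Proofs}\label{app:omitted}
\subsection{Proof of Proposition~\ref{prop:it}}
Let $\zeta=\alpha\err/18$. The PSD matrices of rank at most $r$ in the unit Frobenius ball have a $\zeta$-net of size $(C/\zeta)^{Cdr}$. Output a net point $X$ that maximizes the number of indices with $|y_i-\inner{A_i}X|\le2\zeta$.

A net point within $\zeta$ of $X^\star$ satisfies each inequality with probability at least $2\alpha/3$. For a net point at distance more than $\err$, the unrounded residual is, given $s_i$, Gaussian with standard deviation more than $\err$. That point satisfies each inequality with probability at most $3\zeta/\err=\alpha/6$. Chernoff's bound at the level $\alpha m/3$ and a union bound over the net prove the claim.\hfill$\square$

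\subsection{Proof of Lemma~\ref{lem:score}}
Write $\delta=\delta_t$ and $g=\inner{A_i}\Delta$, so that $\bP(|g|\le\delta)\ge2/3$. Gaussian integration by parts gives
\[
\E[\psi(g+s_i)A_i]=\varphi\Delta,\qquad\varphi=\E\,\psi'(g+s_i).
\]

\paragraph{Bounding $\varphi$.} If $\delta>\delta_*$, then $\varphi=\bP(|g+s_i|\le\delta)\le\alpha+2K\delta$. When $|g|\le\delta$, the interval $[-g-\delta,-g+\delta]$ meets $[-1,1]$ in length at least $\delta$. Hence $\varphi\ge\frac23(\alpha+\delta/(2K))\ge\bar\varphi/(6K^2)$.

If $\delta\le\delta_*$, the clean measurements contribute $\alpha\,\E\psi'(g)\in[\alpha/3,\alpha]$. Since $\int\psi'=0$, the contribution of the outliers has absolute value at most
\[
\E\Big|\int\psi'(x)\big(f(x-g)-f(-g)\big)dx\Big|\le4\delta K(2\delta)^\beta\le8K\delta_*^{1+\beta}=\alpha/6.
\]
Thus $\varphi\in[\alpha/6,2\alpha]$.

\paragraph{Bounding the deviation.} Let $\psi_i$ be the $i$-th score in~\eqref{eq:alg}. Let $\mathsf P$ be the orthogonal projection of $\bH$ onto the span of $X^\star$ and $X_t$. Then $\psi_i$ depends only on $(\mathsf PA_i,s_i)$. Moreover, $|\psi_i|\le\delta$ and $\bP(\psi_i\ne0\mid A_i)\le\varrho$.

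Since $\psi$ is $1$-Lipschitz, rounding changes the mean by at most $2^{-b}\,\E\norm{\mathsf PA_i}_F\le2^{1-b}$. For $j\ge2$, each of the at most two coordinates of $\psi_i\mathsf PA_i$ has $j$-th absolute moment at most $\varrho\,\delta^jj!$. By Bernstein's inequality and $m_0\varrho\ge d$, their averages deviate from their means by at most $C\delta\sqrt{\varrho d/m_0}$, with probability $1-Ce^{-d}$.

Given the scores, $(I-\mathsf P)Q_t$ has the law of $m_0^{-1}(\sum_i\psi_i^2)^{1/2}(I-\mathsf P)G$, with $G$ standard Gaussian. By Chernoff's bound and (F1), we have $\sum_i\psi_i^2\le2m_0\varrho\delta^2$ and $\norm{(I-\mathsf P)G}\le C\sqrt d$, with probability $1-Ce^{-cd}$. Adding the three contributions proves the lemma.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:noise}}
When a spacing $h'$ is drawn, $e+u$ lies in $h'\Z$. By~\eqref{eq:lift} and $\phi_1*\phi_1=\phi$, it equals $jh'$ with probability $h'\phi(jh')(1+\cO(e^{-1/h^2}))$. Now average over $h'=ht$. The term $j=0$ gives an atom of mass $h\bar t\phi(0)$. After the substitution $x=jht$, the other terms give the density $\phi(x)g(x/h)$, where
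\[
g(x)=\sum_{j\ge1}\frac{|x|}{j^2}\,\vartheta\Big(\frac{|x|}j\Big).
\]
By~\eqref{eq:h}, the law of $e+u$ is therefore within $\cO(e^{-1/h^2})$ of the measure $\alpha\delta_0+\tilde f$, with
\[
\tilde f(x)=\phi(x)\big(1-\mu+\mu g(x/h)\big).
\]
In particular, $\int\tilde f=1-\alpha+\cO(e^{-1/h^2})$. Set $f_{\alpha,\beta}=\tilde f/\int\tilde f$.

Only the indices $|x|\le j\le2|x|$ contribute to $g(x)$. Each term is $\cO(1/j)$ and has derivative $\cO(1/j^2)$. Hence $g$ is bounded and Lipschitz, and
\[
\mu|g(x/h)-g(x'/h)|\le Ch^\beta\min\{1,|x-x'|/h\}\le C|x-x'|^\beta.
\]
Together with $\tilde f\ge\phi/2$, this gives $f_{\alpha,\beta}\in\cP(\beta,K)$ for a universal $K$.

As a function of a real variable $j>0$, the summand of $g(x)$ has integral $1$ and total variation $\cO(1/|x|)$. So $|g(x)-1|\le C/(1+|x|)$, and
\[
\Big|\frac{f_{\alpha,\beta}(x)}{\phi(x)}-1\Big|\le\frac{C\mu}{1+|x|/h}+C\alpha.
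\]
The $\chi^2$-divergence is thus $\cO(\mu^2h+\alpha^2)$. For $\beta=1/2$, we have $\mu\asymp\alpha^{1/3}$ and $h\asymp\alpha^{2/3}$, which gives the last two claims.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:lwe}}
Let $n=\lceil(C_2L)^{1/\epsilon_0}\rceil$, where $C_2\ge13$ is large in terms of $C_1$. Let $k=14nL$, and let $q$ be a prime in $[2^{12L},2^{12L+1}]$. Draw $\sigma$ uniformly and put $w=(\sigma_j\sigma_l)_{j<l}$. This vector is uniform on a set of size $2^{k-1}$. Let $\bar A\in\Z_q^{m\times N}$ be uniform, and let $\bar z=\bar Aw+e'$, where $e'$ is uniform on $\{-2^{5L},\dots,2^{5L}\}^m$.

We transform $(\bar A,\bar z)$ into a uniform pair in five steps. Below, $E$ and $e$ have i.i.d.\ entries from the error law of Assumption~\ref{ass:lwe}.
\begin{enumerate}
\item Replace $\bar A$ by $BH+E$, with $B\in\Z_q^{m\times n}$ and $H\in\Z_q^{n\times N}$ uniform. By Assumption~\ref{ass:lwe}, applied one column at a time, this changes the acceptance probability by at most $N2^{-L}$.
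\item Replace $\bar z=BHw+Ew+e'$ by $BHw+e'$. The distance is at most $2^{-5L}\,\E\norm{Ew}_1\le2N\sqrt n\,2^{-L}$.
\item Replace $Hw$ by an independent uniform $u\in\Z_q^n$. Since $q$ is an odd prime, $w\mapsto Hw$ is a universal hash family. By the leftover hash lemma, $(H,Hw)$ is within $(q^n2^{1-k})^{1/2}\le2^{-L}$ of $(H,u)$.
\item Replace $Bu+e'$ by $Bu+e+e'$. The bound in Step 2 applies again.
\item Replace $(BH+E,Bu+e)$ by a uniform pair. By Assumption~\ref{ass:lwe}, this costs at most $(N+1)2^{-L}$.
\end{enumerate}
Since $k$ is polynomial in $L$, the total advantage is at most $1/k$ for large $L$.

Finally, add an independent uniform variable on $[0,1)$ to every entry of $(\bar A,\bar z)$ and divide by $q$. Call the rows of the result $(a_i,z_i)$. This operation maps uniform pairs to uniform points of $\bT^N\times\bT$. The distance from $z_i$ to $z_i^\star$ is at most $(2^{5L}+N+1)/q\le2^{1-7L}$.\hfill$\square$

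\end{document}
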